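# Vanishing Viscosity Convexifies Noisy Eikonal Training: The Limit of the Smoothed ViscoReg Flow in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural signed distance functions (SDFs) are trained with the Eikonal loss, whose gradient flow is an ill-posed forward–backward equation. ViscoReg adds a viscosity $\varepsilon$ to the residual and is linearly stable at planes of unit slope. We determine what the nonlinear flow does as $\varepsilon\to0$. We work in function space on a periodic box in dimension two or three, with the squared residual, a smoothed norm, and the surface imposed exactly. The gradient carries a vanishing random error, which may be as small as any power of $\varepsilon$.

For every convergent family of initializations with bounded loss, the flow converges to the well-posed gradient flow of the convexified Eikonal loss. Without the random error, this can fail for periodic perturbations of a tilted plane. The main step is a Liouville theorem: stable stationary patterns in the backward region carry no mean flux. With a non-manifold penalty of strength $\beta>0$ and a continuous initialization of the correct sign, the limit flow ends within $O(\beta)$ of the SDF on both sides of the surface.

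## 1 Introduction

A neural signed distance function stores a surface as the zero set of a network (Park et al., 2019). When distance values are unavailable, the network is made to vanish on the surface and is penalized for violating the Eikonal equation $|\nabla u|=1$ (Gropp et al., 2020; Sitzmann et al., 2020). This approach has two known difficulties. The gradient flow diffuses backward wherever $|\nabla u|<1$ (Yang et al., 2023), and the Eikonal loss vanishes on infinitely many functions besides the SDF.

Krishnan & Duraiswami (2025) address both with ViscoReg, which uses the residual $|\nabla u|-1-\varepsilon\Delta u$ and sends $\varepsilon$ to zero. They show that the flow linearized at a plane of unit slope has no growing mode. That computation does not reach the backward region. At a plane of smaller slope, the viscous flow has modes that grow at a rate of order $\varepsilon^{-2}$ (Sec. 3.1). The question behind their method therefore remains: **Does training have a stable limit as the viscosity vanishes, and what drives that limit to the SDF?**

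We answer it for the function-space model of Sec. 3.1. Let $H(p)$ be a smoothing of $|p|-1$, let $H_+=\max(H,0)$, and let $\Psi$ be the non-manifold penalty. The limit is

$$\bar u_t=\nabla\cdot\big(H_+(\nabla\bar u)\,DH(\nabla\bar u)\big)-\Psi'(\bar u).\tag{1}$$

Setting $\varepsilon=0$ formally would give $H$ in place of $H_+$. The true limit keeps the forward diffusion and loses the backward diffusion entirely.

Our contributions, for this model in dimensions two and three, are as follows.

- **Stability.** With a vanishing random gradient error, the ViscoReg flow converges to (1) on every bounded time interval (Theorem 1). The initializations need only converge and have bounded loss. They may lie entirely in the backward region.
- **A Liouville theorem.** A stationary diffusion that satisfies the stability inequality of the ViscoReg loss has zero mean flux (Lemma 5). This is false in dimension one.
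- **Selection.** With a non-manifold penalty of strength $\beta>0$, the absolute value of every equilibrium of (1) is within a factor $1+O(\beta)$ of the distance to its zero set. The same holds for limits of local minimizers with bounded loss. A continuous initialization of the correct sign leads to the correct zero set (Theorem 2).

## 2 Related Work

### 2.1 Neural Signed Distance Functions

Gropp et al. (2020) analyze the Eikonal loss for a linear model, and Lipman (2021) studies minimizers of a phase-transition loss. DiGS (Ben-Shabat et al., 2022) and StEik (Yang et al., 2023) add second-order penalties. The stability arguments of StEik and ViscoReg rest on linearization.

Krishnan & Duraiswami (2025) also give an error bound for networks whose gradient vanishes nowhere inside the surface. Such a function takes its extreme values on the surface, so it cannot be uniformly close to the SDF. We make no such assumption.

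### 2.2 Forward–Backward Equations

De Giorgi (1996) proposed defining solutions of a forward–backward equation as limits of a fourth-order regularization. His conjecture concerns the one-dimensional Perona–Malik equation; see Caselli et al. (2026) for recent work. In one dimension, the ViscoReg flow is a regularization of the same kind, and its derivative solves a Cahn–Hilliard equation.

The closest result to Theorem 1 is due to Bellettini et al. (2012). They prove convergence to the convexified flow in one dimension for *well-prepared* data, meaning that the initial energy already converges to its convexified value. Simulations suggest that other data behave differently (Bellettini et al., 2006). The convexified flow also arises when every time step is a global minimization (Demoulini, 1996), but a gradient flow cannot jump over energy barriers as that scheme can. For equations $u_t=\nabla\cdot DW(\nabla u)$ in more than one dimension, we know of no earlier identification of a fourth-order singular limit for general data of bounded energy.

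### 2.3 Neural PDE Solvers and Noisy Gradient Descent

Esteve-Yagüe et al. (2024; 2026) use the fact that the residual at a critical point solves an adjoint equation. Bokanowski et al. (2026) study residual minimization for monotone discretizations. In our setting, the adjoint equation with a negative residual gives a focusing mean-field game (Cirant, 2016).

We borrow three further ideas. Lemma 4 adapts the two-trajectory argument of Jin et al. (2017) for escaping saddle points. Blowing up at typical points follows Alberti & Müller (2001). The final count in Lemma 5 was suggested by dimension counts for harmonic functions, as in Kleiner (2010).

## 3 Stability Analysis

Let $d\in\{2,3\}$, and let $\mathbb T=\mathbb R^d/\mathbb Z^d$ be the bounding box. The surface $S$ is the smooth boundary of an open set $\Omega\subset\mathbb T$. In this section $S$ may be empty. Put $V_k=\{u\in W^{k,2}(\mathbb T):u|_S=0\}$ and $s_\pm=\max(\pm s,0)$.

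### 3.1 Energy Formulations and Gradient Flow

The ViscoReg loss on $V_2$ and the convexified loss on $V_1$ are

$$\mathcal L_\varepsilon(u)=\int_{\mathbb T}\tfrac12r^2+\Psi(u),\quad r=H(\nabla u)-\varepsilon\Delta u,\qquad \mathcal L_0(u)=\int_{\mathbb T}\tfrac12H_+(\nabla u)^2+\Psi(u).$$

The main example, for any fixed smoothing $\mu\in(0,1]$, is

$$H(p)=\sqrt{|p|^2+\mu^2}-\sqrt{1+\mu^2},\qquad\Psi(s)=\gamma e^{-\alpha\sqrt{s^2+\mu^2}}.\tag{2}$$

Here $H$ vanishes exactly on the unit sphere, and $\frac12H_+^2$ is the convex envelope of $\frac12H^2$. We use only the following properties.

*Assumption 1:* $H$ is smooth, $D^2H$ is positive definite everywhere, and $H(p)\ge c_0|p|-C$ with $c_0>0$. The functions $DH$, $D^2H$, $D^3H$ and $p\cdot DH-H$ are bounded. The penalty $\Psi$ is $C^2$, with $\Psi,\Psi',\Psi''$ bounded.

Write $L_\varepsilon=DH(\nabla u)\cdot\nabla-\varepsilon\Delta$. The $L^2$ gradient flow with gradient error $f$ is

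$$\int u_t\varphi+r\,L_\varepsilon\varphi+\Psi'(u)\varphi=\int f\varphi\qquad\text{for all }\varphi\in V_2.\tag{3}$$

**Lemma 1.** *Let $0<\varepsilon\le1$, $u(0)\in V_2$ and $f\in L^2(0,T;L^2)$. Then (3) has a unique solution in $L^\infty(0,T;V_2)\cap W^{1,2}(0,T;L^2)$. It depends continuously on $f$ in $C([0,T];L^2)$. With $C$ independent of $\varepsilon$,*

$$\sup_{t\le T}\big(\|r\|_2^2+\|\nabla u\|_2^2\big)+\int_0^T\|u_t\|_2^2\le C\Big(1+\|r(0)\|_2^2+\int_0^T\|f\|_2^2\Big).$$

Equation (1) is a Lipschitz perturbation of the gradient flow of a convex lower semicontinuous functional. By Brezis (1973, Ch. III), each $u_0\in V_1$ gives a unique solution in $L^\infty(0,T;V_1)\cap W^{1,2}(0,T;L^2)$. It satisfies $\frac d{dt}\mathcal L_0(\bar u)=-\|\bar u_t\|_2^2$, and any two solutions satisfy

$$\|\bar u_1(t)-\bar u_2(t)\|_2\le e^{\|\Psi''\|_\infty t}\,\|\bar u_1(0)-\bar u_2(0)\|_2.\tag{4}$$

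The viscous flow has no such bound uniformly in $\varepsilon$. For $\Psi=0$, its Fourier symbol at the plane $\mathbf a\cdot x$ is

$$-(DH(\mathbf a)\cdot\omega)^2-\varepsilon^2|\omega|^4-H(\mathbf a)\,\omega\cdot D^2H(\mathbf a)\omega.$$

If $H(\mathbf a)<0$, this takes positive values of order $\varepsilon^{-2}$ for $\omega\perp DH(\mathbf a)$.

### 3.2 The Vanishing-Viscosity Limit

*Assumption 2:* For $n\varepsilon^2\le t<(n+1)\varepsilon^2$, the gradient error is $f(t)=\sigma_\varepsilon\xi_n$. The $\xi_n$ are independent centered Gaussian fields with covariance $(1-\Delta)^{-2}$. The amplitude satisfies

$$\sigma_\varepsilon\to0,\qquad\sigma_\varepsilon\ge\exp(-\varepsilon^{-\theta/40})\quad\text{for small }\varepsilon.$$

The constant $\theta=\theta(d,H)\in(0,10^{-3}]$ is fixed in Appendix A.4. Every positive power of $\varepsilon$ is an admissible amplitude. Since $d\le3$, we have $\mathbb E\|\xi_n\|_2^2<\infty$.

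The instability creates patterns of size $\varepsilon$. To examine them near $(x,t)$, set $U(y,\tau)=\varepsilon^{-1}u(x+\varepsilon y,\varepsilon^2\tau)$ and $\tau_0=t/\varepsilon^2$. Then $r=H(\nabla U)-\Delta U$. Put

$$b=DH(\nabla U),\qquad L=b\cdot\nabla-\Delta,\qquad L^*m=-\nabla\cdot(mb+\nabla m),\qquad g=L^*r.$$

Away from $S$, equation (3) reads

$$U_\tau+g=\varepsilon\big(f-\Psi'(\varepsilon U)\big).\tag{5}$$

The second variation of $\frac12\int r^2$ is

$$Q_U(h)=\int(Lh)^2+r\,D^2H(\nabla U)\nabla h\cdot\nabla h.$$

Set $R=\varepsilon^{-\theta}$, $M=\lceil R^{1/20}\rceil$ and $I=[\tau_0,\tau_0+M+1]$.

**Definition 3.1 (Calm point).** The point $(x,t)$ is *calm* if $\operatorname{dist}(x,S)>4R\varepsilon$ and the following two groups of bounds hold. At time $\tau_0$, with $|\cdot|(B_{4R})$ denoting total variation,

$$\int_{B_{4R}}r^2+|\nabla U|^2\le R^{16/5},\qquad\int_{B_{4R}}g^2\le\varepsilon,\qquad|L^*r_\pm|(B_{4R})\le\varepsilon^{1/2}.$$

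Over the interval $I$,

$$\int_I\int_{B_{4R}}r^2+|\nabla U|^2\le R^4,\qquad\int_I\int_{B_{4R}}U_\tau^2+g^2\le\varepsilon.$$

In Lemmas 2–4, Assumptions 1–2 hold, the initial data are deterministic with bounded loss, and $\varepsilon$ is small.

**Lemma 2.** *The expected measure of the set of points in $\mathbb T\times[0,T]$ that are not calm tends to zero.*

**Lemma 3.** *There is $c_1>0$ such that the following holds with $\ell=c_1\log(1/\varepsilon)$. At a calm point, at time $\tau_0$, every $y\in B_{3R}$ satisfies at least one of:*

- $(+)$ $\ \|r_-\|_{L^2(B_\ell(y))}\le\varepsilon^{1/4}$;
- $(-)$ $\ \|r_+\|_{L^2(B_\ell(y))}\le\varepsilon^{1/4}$ *and* $\|r\|_{L^2(B_3(y))}+\|\nabla U\|_{L^1(B_3(y))}\le C$.

*Moreover, $-C\le r\le CR^{8/5}$ on $B_{2R}$.*

**Lemma 4.** *Fix $\lambda>0$ and $h\in C_c^\infty(\mathbb R^d)$ with $\|h\|_2=1$. For all sufficiently small $\varepsilon$ and every $(x,t)$,*

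$$\mathbb P\big((x,t)\text{ is calm and }Q_{U(\tau_0)}(h)\le-\lambda\big)\le\varepsilon.$$

A stationary pattern with $r=-m<0$ satisfies $L^*m=0$. Thus $m$ is a stationary density of the diffusion with drift $-b$. If the pattern is stable and has bounded gradient, it satisfies inequality (6) below.

**Lemma 5 (Liouville theorem).** *Let $d\ge2$, $K\ge1$ and $\delta>0$. There is $N_0=N_0(d,K,\delta)$ with the following property. Suppose $b$ and $m$ are smooth on $\mathbb R^d$, with $|b|\le K$, $0<m\le K$, $|\nabla m|\le Km$ and $L^*m=0$. Suppose also that*

$$\int m|\nabla h|^2\le K\int(Lh)^2\qquad\text{for all }h\in C_c^\infty(\mathbb R^d).\tag{6}$$

*Then $|\int_Dmb|\le\delta|D|$ for every axis-parallel cube $D$ of side at least $N_0$.*

For $d=1$, the pair $m=b=1$ is a counterexample. We can now state the main result.

**Theorem 1.** *Let $d\in\{2,3\}$, and suppose Assumptions 1–2 hold. Let $u_0^\varepsilon\in V_2$ be deterministic, with $\sup_\varepsilon\mathcal L_\varepsilon(u_0^\varepsilon)<\infty$ and $u_0^\varepsilon\to u_0$ in $L^2$. Let $u^\varepsilon$ solve (3) from $u_0^\varepsilon$, with residual $r^\varepsilon$. Let $\bar u$ solve (1) from $u_0$. Then, for every $T$, as $\varepsilon\to0$,*

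$$\mathbb E\sup_{t\le T}\|u^\varepsilon(t)-\bar u(t)\|_2^2+\mathbb E\int_0^T\|r^\varepsilon_+-H_+(\nabla\bar u)\|_2^2\,dt\longrightarrow0.$$

Lemma 1 implies $u_0\in V_1$. Any fixed $u_0^\varepsilon=u_0\in V_2$ is admissible.

**Proof Sketch:** Differentiate $\|u^\varepsilon-\bar u\|_2^2$ in time. By convexity of $H$, the contribution of $r_+$ has a good sign. By Lemmas 2–4, the region where $r<0$ typically looks like a stable stationary pattern. By Lemma 5, such patterns contribute nothing in the limit. The full proof is in Appendix A.7.

Thus the training dynamics obey the stability bound (4) in the limit. The noise, however small, is needed.

**Proposition 1.** *Take $S=\emptyset$ and $\Psi=0$, and replace $H(p)$ in (2) by $H(p+ae_1)$, with $a<1$ close to $1$. For small $\delta>0$, the function $u_0=\delta\sin2\pi x_1$ is an equilibrium of (1). The solution of (3) from $u_0$ with $f=0$ satisfies $\|u^\varepsilon(t)\|_2\le e^{-ct}\|u_0\|_2$, with $c>0$ independent of $\varepsilon\le1$.*

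The shifted Hamiltonian satisfies Assumption 1. It describes periodic perturbations of the plane $ax_1$.

## 4 Selection of the Signed Distance Function

Take $H$ and $\Psi$ from (2), and let $S\ne\emptyset$. Let $u_S$ be the SDF of $S$, negative in $\Omega$. If $\gamma=0$, every 1-Lipschitz function vanishing on $S$ is an equilibrium of (1). On this time scale, a small viscosity alone therefore selects nothing. The non-manifold penalty changes this.

**Theorem 2.** *Let $\alpha,\gamma>0$ and $\beta=\alpha\gamma$. There is a constant $C_S$, depending only on $S$, such that the following hold.*

*(a) As $t\to\infty$, every solution of (1) approaches the set of equilibria in $L^2$. Every equilibrium $w$ is Lipschitz. With $\mathcal Z=\{w=0\}\supset S$,*

$$\operatorname{dist}(x,\mathcal Z)\le|w(x)|\le(1+C_S\beta)\operatorname{dist}(x,\mathcal Z)\qquad\text{for all }x\in\mathbb T.$$

*(b) In the setting of Theorem 1, suppose $u_0$ is continuous, negative in $\Omega$ and positive outside $\bar\Omega$. Then*

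$$\limsup_{t\to\infty}\ \lim_{\varepsilon\to0}\ \mathbb E\|u^\varepsilon(t)-u_S\|_2\le C_S\beta.$$

*(c) Any family of local minimizers of $\mathcal L_\varepsilon$ on $V_2$ with bounded loss is precompact in $L^2$. Its limits as $\varepsilon\to0$ are equilibria of (1).*

The penalty pushes $|u|$ upward, and the convexified loss resists only slopes above one. This resembles the growing sandpile of Aronsson et al. (1996). It finds the distance function as the largest 1-Lipschitz function vanishing on the surface, a characterization that Belyaev & Fayolle (2020) use algorithmically. Part (b) covers zig-zag initializations with any number of folds, provided the sign is correct.

## 5 Conclusion

For the smoothed, squared ViscoReg loss with a vanishing gradient noise, the vanishing-viscosity limit of training is the convexified Eikonal flow. The viscosity and the noise remove the backward diffusion. The non-manifold penalty then selects the distance function.

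The results concern function space and an exactly known surface. They do not cover finite networks, point clouds, the $L^1$ residual, or a viscosity that changes during a run. We obtain no rate in $\varepsilon$. We show that the negative residual has no macroscopic effect, but not that it vanishes. The upper bounds in Theorem 2 are informative only when the non-manifold weight is small.

## A Appendix: Mathematical Proofs

Constants are independent of $\varepsilon$. We write $\|\cdot\|_{k,2}$ for the $W^{k,2}$ norm. Notation introduced inside a proof is local to it.

### A.1 Elliptic Estimates

We use three facts. Each relies only on $d\le3$ and Assumption 1.

**Regularity.** If $U\in W^{2,2}(B_3)$ and $g=L^*r\in L^2(B_3)$, then

$$\|r\|_{C^{1/2}(B_1)}+\|\nabla U\|_{C^{1,1/2}(B_1)}\le C\big(1+\|r\|_{L^2(B_3)}+\|\nabla U\|_{L^1(B_3)}+\|g\|_{L^2(B_3)}\big).\tag{7}$$

Indeed, $-\Delta r=g+\nabla\cdot(rb)$ with $b$ bounded. Interior estimates give $r\in W^{1,2}\subset L^6$, and then $r\in W^{1,6}\subset C^{1/2}$. Now apply the interior $W^{2,p}$ and Schauder estimates to $\Delta U=H(\nabla U)-r$. The bounds are linear because $H$ is Lipschitz.

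**Kato's inequality.** If $r\in W^{1,2}_{\rm loc}$ and $L^*r=g\in L^2$, then

$$L^*r_\pm\le|g|,\qquad\text{and hence}\qquad|L^*r_\pm|\le2|g|-L^*r_\pm\tag{8}$$

as measures. To see this, test with $\varphi\min(r_\pm/\delta,1)$, where $\varphi\ge0$, and let $\delta\to0$. The term containing $|\nabla r|^2/\delta$ has a good sign. The term containing $rb\cdot\nabla r/\delta$ is at most $C\int_{0<|r|<\delta}\varphi|\nabla r|$, which tends to zero.

**Harnack's inequality with an error.** Let $0\le m\in W^{1,2}(B_4)$, and suppose $\nu=L^*m$ is a finite measure. If $E\subset B_1$ and $|E|\ge|B_1|/2$, then

$$\|m\|_{L^2(B_3)}\le C\big(\|m\|_{L^1(E)}+|\nu|(B_4)\big).\tag{9}$$

The Dirichlet problem for $L$ on $B_4$ is uniquely solvable, and $L^{-1}:L^2\to L^\infty$ is bounded [GT, Thms. 8.3, 8.16]. By duality, the solution $m_1\in W_0^{1,2}$ of $L^*m_1=\nu$ satisfies $\|m_1\|_2\le C|\nu|(B_4)$.

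Put $m_0=m-m_1$, so that $L^*m_0=0$ and $(m_0)_-\in W_0^{1,2}$. Testing $L^*(m_0)_-\le0$ with $L^{-1}1\ge0$ gives $m_0\ge0$. Harnack's inequality [GT, Thm. 8.20] gives $\sup_{B_3}m_0\le C\inf_{B_3}m_0$, and (9) follows.

### A.2 Proof of Lemma 1

Let $\phi$ be the probability density on $\mathbb R^d$ proportional to $e^{-c_0|z|/2}$, and let $\phi_\varepsilon=\varepsilon^{-d}\phi(\cdot/\varepsilon)$. Convolve the inequality $c_0|\nabla u|-C\le r+\varepsilon\Delta u$ with $\phi_\varepsilon$. Since $\varepsilon|\nabla\phi_\varepsilon|\le\frac{c_0}2\phi_\varepsilon$, we get $\phi_\varepsilon*|\nabla u|\le C(1+\phi_\varepsilon*|r|)$.

For $\delta\le1$ we have $\phi_{\delta\varepsilon}\le\delta^{-d}\phi_\varepsilon$. Therefore

$$\|\nabla u\|_2\le\|\phi_{\delta\varepsilon}*\nabla u\|_2+C\delta\varepsilon\|\Delta u\|_2\le C_\delta(1+\|r\|_2)+C\delta\|\nabla u\|_2.$$

Taking $\delta$ small gives $\|\nabla u\|_2+\varepsilon\|\Delta u\|_2\le C(1+\|r\|_2)$.

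Galerkin approximations in subspaces containing $u(0)$ satisfy

$$\mathcal L_\varepsilon(u(t))+\tfrac12\int_0^t\|u_t\|_2^2\le\mathcal L_\varepsilon(u(0))+\tfrac12\int_0^t\|f\|_2^2.$$

They are bounded in the stated class, and hence precompact in $C([0,T];W^{1,2})$. Equation (3) is affine in $\Delta u$, so a limit solves it and obeys the stated bound.

The difference $w$ of two solutions satisfies

$$\tfrac12\tfrac d{dt}\|w\|_2^2+\tfrac{\varepsilon^2}2\|\Delta w\|_2^2\le C\|w\|_{1,2}^2+C\|r_2\|_2\|\nabla w\|_4^2+\|f_1-f_2\|_2^2.$$

For $d\le3$ we have $\|\nabla w\|_4^2\le\delta\|\Delta w\|_2^2+C_\delta\|w\|_2^2$. At fixed $\varepsilon$, Gronwall's inequality gives uniqueness and continuous dependence. ∎

### A.3 Proof of Lemma 2

We average over the noise and over $(x,t)$, using Lemma 1 on $[0,T+1]$. The two integrals of $r^2+|\nabla U|^2$ have means at most $CR^3$ and $CR^3M$. By (5) and $U_\tau=\varepsilon u_t$, the integrals of $U_\tau^2$ and $g^2$ have means at most $C\varepsilon^2R^4$ away from $S$.

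Fix $\kappa>0$. Take a smooth cutoff $\zeta$ on $\mathbb T$ that vanishes near $S$ and equals one at distance at least $\kappa$ from $S$. In the variable $y$, we have $|L\zeta|\le C_\kappa\varepsilon$. By (8),

$$\int\zeta\,d|L^*r_\pm|\le\int2\zeta|g|+C_\kappa\varepsilon|r|.$$

So $|L^*r_\pm|(B_{4R})$ has mean at most $C_\kappa\varepsilon R^3$ over $\{\operatorname{dist}(x,S)\ge2\kappa\}$.

Each mean is of smaller order than its threshold in Definition 3.1. Apply Markov's inequality, and let $\varepsilon\to0$ and then $\kappa\to0$. ∎

### A.4 Proof of Lemma 3

One of $r_\pm$ vanishes on half of $B_1(y)$. Apply (9) to it, first at $y$ and then along chains of overlapping balls. Its $L^2$ norm on $B_\ell(y)$ is at most $C^\ell\varepsilon^{1/2}$. This is at most $\varepsilon^{1/4}$ for a small $c_1=c_1(d,H)$. We now fix

$$\theta=\min(c_0c_1/4,\ 10^{-3}).$$

If the small part is $r_-$, then $(+)$ holds. Otherwise, test $H(\nabla U)-\Delta U=r$ with $\phi(z)=(e^{-c_0|z-y|/2}-e^{-c_0\ell/2})_+$. On $B_\ell(y)$ we have $|\nabla\phi|=\frac{c_0}2(\phi+\varepsilon^{c_0c_1/2})$. Therefore

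$$\int\phi\big(\tfrac{c_0}2|\nabla U|+r_-\big)\le C+C\varepsilon^{1/4}+C\varepsilon^{c_0c_1/2}\ell^{3/2}R^{8/5}\le C.$$

Together with (9) for $r_-$, this gives $(-)$.

In both cases $\|r_-\|_{L^2(B_3(y))}\le C$. By (8) and local boundedness of subsolutions [GT, Thm. 8.17], we get $r_-\le C$ on $B_{2R}$. The upper bound on $r$ follows from (7). ∎

### A.5 Proof of Lemma 4

Constants here may depend on $h$. Put $n=\lceil\tau_0\rceil$.

**Step 1: Two trajectories.** The function $h_\varepsilon=h((\cdot-x)/\varepsilon)$ has Cameron–Martin norm $N_\varepsilon=\|(1-\Delta)h_\varepsilon\|_2\le C/\varepsilon$. We can write $\xi_n=Zh_\varepsilon/N_\varepsilon+\xi^\perp$, with $Z$ standard normal and independent of $\xi^\perp$.

Condition on $\xi^\perp$ and on all other $\xi_k$. This fixes the solution up to time $n$. In particular, it fixes $U_0=U(\tau_0)$, its residual $r_0$, and $Q=Q_{U_0}$. Assume $Q(h)\le-\lambda$. It suffices to show that the values of $Z$ making $(x,t)$ calm form a set of diameter at most $\varepsilon$.

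Suppose instead that $Z_1,Z_2$ are such values, with $|Z_1-Z_2|>\varepsilon$. Let $U_1,U_2$ be the solutions. Their forcings in (5) differ by $\delta\mathbf 1_{[n,n+1]}h$, where

$$|\delta|=\varepsilon\sigma_\varepsilon|Z_1-Z_2|/N_\varepsilon\ge e^{-2R^{1/40}}.$$

**Step 2: Both stay near $U_0$.** Calmness gives $\sup_I\|U_i-U_0\|_{L^2(B_{4R})}\le\varepsilon^{1/3}$. By (7), $\nabla(U_i-U_0)$ has norm at most $CR^2$ in $L^2(I;C^{1,1/2}(B_{3R}))$. For $s\le1$ we have the interpolation inequality

$$\|F\|_{C^2(B_{2R})}\le C\big(s^{1/2}[D^2F]_{C^{1/2}(B_{3R})}+s^{-7/2}\|F\|_{L^2(B_{3R})}\big).$$

Take $s=\varepsilon^{1/12}$, and set $\kappa(\tau)=\sum_{i=1,2}\|U_i(\tau)-U_0\|_{C^2(B_{2R})}$. Then

$$\|\kappa\|_{L^2(I)}\le C\varepsilon^{1/24}R^2\le R^{-10}.\tag{10}$$

Let $w=U_1-U_2$. For $\varphi\in W_0^{2,2}(B_{2R})$, subtracting the equations gives

$$\langle w_\tau,\varphi\rangle+\mathcal B_\tau(w,\varphi)=\delta\mathbf 1_{[n,n+1]}\langle h,\varphi\rangle,$$

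$$\mathcal B_\tau(w,\varphi)=\int(\tilde b\cdot\nabla w-\Delta w)(b_1\cdot\nabla\varphi-\Delta\varphi)+\tilde A\nabla w\cdot\nabla\varphi+\tilde c\,w\varphi.$$

Here $b_1=DH(\nabla U_1)$ and $|\tilde c|\le C\varepsilon^2$, while

$$\tilde b=\int_0^1DH(\nabla U_2+s\nabla w)\,ds,\qquad\tilde A=r_2\int_0^1D^2H(\nabla U_2+s\nabla w)\,ds.$$

The fields $\tilde b$ and $b_1$ differ from $DH(\nabla U_0)$ by at most $C\min(1,\kappa)$. The matrix $\tilde A$ differs from $r_0D^2H(\nabla U_0)$ by at most $CR^2\kappa$.

**Step 3: Localization.** On $W_0^{2,2}(B_{2R})$, define

$$\|v\|_*^2=\|v\|_{2,2}^2+\int|r_0|\,D^2H(\nabla U_0)\nabla v\cdot\nabla v.$$

Lemma 3 gives $r_0\ge-C$, so

$$Q(v)\ge c\|v\|_*^2-C\|v\|_2^2.\tag{11}$$

On a unit time interval, put $\|v\|_X=\sup_\tau\|v\|_2+(\int\|v\|_*^2\,d\tau)^{1/2}$. By interpolation, this norm controls the $L^4_\tau W^{1,2}$ norm.

Let $\psi=R^{-9/10}\sqrt{1+|y|^2}$. Writing $Q$ also for its bilinear form, we have

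$$|Q(e^\psi v,e^{-\psi}\varphi)-Q(v,\varphi)|\le CR^{-1/10}\|v\|_*\|\varphi\|_*.$$

Indeed, each error term contains a derivative of $\psi$, of size $O(R^{-9/10})$. In the terms with $r_0$, Cauchy–Schwarz for the matrix $|r_0|D^2H$ costs only $\|r_0\|_\infty^{1/2}\le CR^{4/5}$ for each such derivative.

Next, $|(\mathcal B_\tau-Q)(e^\psi v,e^{-\psi}\varphi)|$ is at most

$$C\min(1,\kappa)\big(\|v\|_{1,2}\|\varphi\|_{2,2}+\|v\|_{2,2}\|\varphi\|_{1,2}\big)+C(R^2\kappa+\varepsilon^2)\|v\|_{1,2}\|\varphi\|_{1,2}.$$

By (10), $\|\min(1,\kappa)\|_{L^4}\le R^{-5}$. Hölder's inequality bounds the time integral by $CR^{-5}\|v\|_X\|\varphi\|_X$.

Take a standard cutoff $\zeta\in C_c^\infty(B_{2R})$ equal to one on $B_R$. Set $v=\zeta e^{-\psi}w/\delta$, and test the equation for $w$ with $\zeta e^{-\psi}\varphi/\delta$. Moving $\zeta$ from the test function onto $w$ changes the integrand only outside $B_R$, where $e^{-\psi}\le e^{-R^{1/10}}$. By Step 2 and the same Hölder inequalities, the change has time integral at most

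$$R^Ce^{-R^{1/10}}|\delta|^{-1}\|\varphi\|_X\le R^{-1}\|\varphi\|_X.$$

Also $\|\zeta e^{-\psi}h-h\|_2\le CR^{-9/10}$. Put $\eta=R^{-1/10}$. On each interval $[n+k,n+k+1]$ with $0\le k<M$, we have shown that

$$\langle v_\tau,\varphi\rangle+Q(v,\varphi)=\mathbf 1_{[n,n+1]}\langle h,\varphi\rangle+\mathcal E_\tau(\varphi),\qquad\int|\mathcal E_\tau(\varphi)|\,d\tau\le C\eta(1+\|v\|_X)\|\varphi\|_X.$$

**Step 4: Growth.** Let $\mathcal Q$ be the self-adjoint operator of the form $Q$ on $W_0^{2,2}(B_{2R})$. Put $G=e^{-\mathcal Q}$, so $\|G\|\le C$ by (11). Let $v_k=v(n+k)$, and note that $v_0=0$.

On each unit interval, compare $v$ with the solution that has the same initial value and $\mathcal E=0$. By (11), that solution has $X$ norm at most $C(1+\|v_k\|_2)$. The energy estimate for the difference gives

$$\|v_1-F(\mathcal Q)h\|_2\le C\eta,\qquad\|v_{k+1}-Gv_k\|_2\le C\eta(1+\|v_k\|_2)\quad(k\ge1),\tag{12}$$

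where $F(s)=\int_0^1e^{-as}\,da$.

Put $q(v)=\|Gv\|_2/\|v\|_2$. The spectral measure of $h$ has mean at most $-\lambda$. Both $F$ and $e^{-2s}$ are positive, decreasing and convex. Jensen's inequality and Chebyshev's correlation inequality therefore give

$$\|F(\mathcal Q)h\|_2\ge1,\qquad q(F(\mathcal Q)h)\ge e^\lambda.$$

Since $G$ is self-adjoint, $q(Gv)\ge q(v)$. Also $|q(v)-q(v')|\le2\|G\|\,\|v-v'\|_2/\|v\|_2$. Hence, as long as $\|v_k\|_2\ge\frac12$ and $q(v_k)\ge e^{\lambda/2}$, (12) gives

$$q(v_{k+1})\ge q(v_k)-C\eta,\qquad\|v_{k+1}\|_2\ge e^{\lambda/4}\|v_k\|_2.$$

We have $\|v_1\|_2\ge1-C\eta$, $q(v_1)\ge e^\lambda-C\eta$ and $M\eta\to0$. So the two conditions persist up to $k=M$, and $\|v_M\|_2\ge\frac12e^{\lambda(M-1)/4}$.

Step 2, however, gives $\|v_M\|_2\le|\delta|^{-1}\le e^{2R^{1/40}}$. Since $M\ge R^{1/20}$, this is a contradiction for small $\varepsilon$. ∎

### A.6 Proof of Lemma 5

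The idea is as follows. If there is a flux, many paths of the diffusion cross a wide slab. Inequality (6) makes their crossing points predictable from far upstream. Nearby paths share the same prediction, so the flux must pass through a set too small to carry it.

After relabeling axes and adjusting $\delta$, suppose that $D=[0,N]^d$ and $-\int_Dmb_1\ge\delta N^d$. Constants $c,C$ depend only on $d,K,\delta$. We choose parameters in the order

$$1\ll1/\eta\ll s\ll\ell\ll\rho\ll t\ll N.$$

Let $X$ solve $dX=-b(X)\,d\tau+\sqrt2\,dB$, with law $P_x$ when started at $x$. Define the finite measure $\mathbf P=\int_Dm(x)P_x\,dx$. Since $L^*m=0$, the parabolic comparison principle shows that the density $m_\tau$ of $X_\tau$ under $\mathbf P$ satisfies $m_\tau\le m$.

Let $E^+$ be the unit neighborhood of a compact set $E$. After visiting $E$, a path stays in $E^+$ for a time $c$ with probability at least $\frac12$. Hence

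$$\mathbf P(X\text{ visits }E\text{ by time }t)\le Ct\int_{E^+}m.\tag{13}$$

**Step 1: Many paths cross a slab.** For $\tau\le t$, the mass outside $D$ is at most $CtN^{d-1}$. Mass is conserved and $m_\tau\le m$, so $\|m_\tau-m\mathbf 1_D\|_1\le CtN^{d-1}$. The displacement $Y=X_t^1-X_0^1$ therefore satisfies

$$\int Y\,d\mathbf P\ge\tfrac12\delta tN^d,\qquad\int Y^2\,d\mathbf P\le Ct^2N^d.$$

By Cauchy–Schwarz, there is $c_2>0$ with $\mathbf P(Y\ge4c_2t)\ge cN^d$. We may also require $\sup_{\tau\le t}|X_\tau-X_0|\le N$, which removes mass at most $CtN^{d-1}$.

Let $T_a$ be the first time at which $X^1\ge a$. For one of these paths, let $a$ range over $[X_0^1+2c_2t,\,X_0^1+4c_2t]$. The function $a\mapsto T_a$ is nondecreasing and at most $t$ there, so $\int(T_a-T_{a-s})\,da\le st$. Thus $T_a-T_{a-s}\le s/c_2$ on a set of levels of measure at least $c_2t$.

Put $\Theta=tN^{d-1}$. By Fubini's theorem, there is a fixed $a\in[0,2N]$ such that the event

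$$\mathcal A=\Big\{X_0^1\le a-2c_2t,\quad T_a\le t,\quad T_a-T_{a-s}\le s/c_2,\quad\sup_{\tau\le t}|X_\tau-X_0|\le N\Big\}$$

has $\mathbf P(\mathcal A)\ge c_3\Theta$, with $c_3=c_3(d,K,\delta)>0$.

**Step 2: Exit probabilities vary little.** Tile the plane $\{x_1=a\}$ by $(d-1)$-dimensional cubes $\Gamma$ of side $\ell$. For $x_1<a$, put

$$h_\Gamma(x)=P_x(T_a<\infty,\ X_{T_a}\in\Gamma).$$

Then $Lh_\Gamma=0$ and $\sum_\Gamma h_\Gamma\le1$. Harnack's inequality and the interior gradient estimate give $|\nabla h_\Gamma|\le Ch_\Gamma$ for $x_1\le a-1$.

Let $\Sigma=[-3N,3N]^d\cap\{x_1\le a-s\}$. Choose a cutoff $\zeta$ equal to one on $\Sigma$ and supported in $[-4N,4N]^d\cap\{x_1\le a-s/2\}$, with $\int|\nabla\zeta|^2+|\Delta\zeta|^2\le CN^{d-1}/s$. We have $|L(\zeta h_\Gamma)|\le C(|\nabla\zeta|+|\Delta\zeta|)h_\Gamma$. Applying (6) to each $\zeta h_\Gamma$ and summing gives

$$\sum_\Gamma\int_\Sigma m|\nabla h_\Gamma|^2\le CN^{d-1}/s.\tag{14}$$

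By averaging, there is a level $a'\in[a-2c_2t,\,a-c_2t]$ with

$$\sum_\Gamma\int_{\Sigma\cap\{|x_1-a'|\le1\}}m|\nabla h_\Gamma|^2\le CN^{d-1}/t.\tag{15}$$

For a path in $\mathcal A$, let $y'=X_{T_{a'}}$ and $y=X_{T_{a-s}}$. These points lie on the planes $\{x_1=a'\}$ and $\{x_1=a-s\}$.

**Step 3: We discard three sets of paths from $\mathcal A$.**

(i) *Paths with $|h_\Gamma(y)-h_\Gamma(y')|>\eta/4$ for some $\Gamma$.* For paths starting in $\Sigma$, stop at time $t$ or on leaving $\Sigma$. The processes $h_\Gamma(X)$ are then martingales. By $m_\tau\le m$ and (14), the sum of their quadratic variations has $\mathbf P$-integral at most $C\Theta/s$. By Chebyshev's inequality, the discarded mass is at most $C\Theta/(\eta^2s)$.

(ii) *Paths with $h_\Gamma(y)<\eta$ for every tile $\Gamma$ within distance $\ell$ of $y$.* From such a point, reaching level $a$ within time $s/c_2$ requires hitting one of these boundedly many tiles or moving a distance $\ell$. This has probability at most $C(\eta+s/\ell)$. By (13), the mass that visits $\{x_1=a-s\}\cap[-N,2N]^d$ by time $t$ is at most $C\Theta$. By the strong Markov property, the discarded mass is at most $C(\eta+s/\ell)\Theta$.

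(iii) *Paths with $y'$ in a rough tile.* Tile $\{x_1=a'\}$ by cubes $P$ of side $\rho$, keeping those that meet $[-N,2N]^d$. Call $P$ *rough* if some $h_\Gamma$ oscillates by more than $\eta/4$ on it. The gradient estimate and Poincaré's inequality on unit balls then give $\int_{P^+}|\nabla h_\Gamma|^2\ge c\eta^2/\rho^2$. Since $m$ varies by a factor at most $e^{C\rho}$ on $P^+$,

$$\int_{P^+}m\le C_{\rho,\eta}\int_{P^+}m|\nabla h_\Gamma|^2.$$

The sets $P^+$ have bounded overlap. By (13) and (15), the discarded mass is at most $C_{\rho,\eta}\Theta/t$.

With our order of parameters, mass at least $c_3\Theta/2$ remains.

**Step 4: The remaining paths pass through a small set.** Take a remaining path, with $y'\in P$. By (ii), some tile $\Gamma$ within distance $\ell$ of $y$ has $h_\Gamma(y)\ge\eta$. By (i) and (iii), $h_\Gamma\ge\eta/2$ at the center of $P$.

For each $P$, at most $2/\eta$ tiles $\Gamma$ have this last property. There are at most $C(N/\rho)^{d-1}$ tiles $P$. Hence $y$ lies in a deterministic compact set $E\subset\{x_1=a-s\}$ with $|E^+|\le C\eta^{-1}(N\ell/\rho)^{d-1}$. By (13),

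$$\tfrac12c_3\Theta\le C\eta^{-1}(\ell/\rho)^{d-1}\Theta.$$

Since $d\ge2$, this is false for large $\rho$. ∎

### A.7 Proof of Theorem 1

We drop the superscript $\varepsilon$. Fix $\chi\in C_c^\infty(B_1)$ with $\chi\ge0$ and $\int\chi=1$. Put $\chi_N=N^{-d}\chi(\cdot/N)$, and define

$$J_N(U)=\Big|\int\chi_Nr_-b\Big|+\Big(\int\chi_Nr_-LU\Big)_+.$$

Write $J_N(x,t)$ for its value at the blow-up $U(\tau_0)$. Since $LU=r+(\nabla U\cdot DH(\nabla U)-H(\nabla U))\le r+C$, we have

$$J_N\le C\int\chi_Nr_-.\tag{16}$$

By Lemma 1, $J_N$ is bounded in $L^2(\mathbb P\otimes dx\,dt)$.

**Step 1: Stable patterns.** Let $\mathcal S$ be the class of functions $U$ on $\mathbb R^d$ such that

$$U(0)=0,\qquad m:=-r\ge0,\qquad L^*m=0,\qquad Q_U\ge0,\qquad\|m\|_\infty+\|\nabla U\|_{C^{1,1/2}}\le C.$$

Here $C$ is the constant supplied by alternative $(-)$ and (7).

Elements of $\mathcal S$ are smooth by elliptic bootstrapping. If $m\not\equiv0$, Harnack's inequality and the gradient estimate give $m>0$ and $|\nabla m|\le Cm$. Since $\nabla U$ is bounded, $D^2H(\nabla U)\ge c\,\mathrm{Id}$, and $Q_U\ge0$ implies (6). So Lemma 5 applies with a single constant $K$.

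Let $\varphi$ be a vector field supported in $B_N$, with $|\varphi|+N|\nabla\varphi|\le CN^{-d}$. Cutting space into cubes of side $N_0$ gives $|\int mb\cdot\varphi|\le C(\delta+N_0/N)$. This applies to $\varphi=\chi_Ne_i$ and to $\varphi=U\nabla\chi_N$. Moreover, $\int mL(\chi_NU)=0$ gives

$$\int\chi_Nm\,LU=-\int mb\cdot U\nabla\chi_N+O(1/N).$$

Therefore $\sup_{\mathcal S}J_N\to0$ as $N\to\infty$.

**Step 2: Typical points.** Given $\delta>0$, fix $N$ with $\sup_{\mathcal S}J_N<\delta$. Choose $L^2$-normalized $h_1,h_2,\ldots\in C_c^\infty$ whose scalar multiples are dense in $W^{2,2}(\mathbb R^d)$. We claim that there is $k$ with the following property: if $\varepsilon<1/k$, then $J_N\le\delta$ at every calm point with $Q_{U(\tau_0)}(h_i)>-1/k$ for all $i\le k$.

Otherwise, take a counterexample for each $k$. By (16), $\|r_-\|_{L^2(B_N)}$ stays bounded below. So for large $k$, alternative $(+)$ fails and $(-)$ holds at every $y$ with $|y|\le\ell-N$. By (7), a subsequence of the functions $U-U(0)$ converges in $C^2_{\rm loc}(\mathbb R^d)$. Since $r_+\to0$ and $g\to0$ locally, the limit belongs to $\mathcal S$. It has $J_N\ge\delta$, a contradiction.

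By Lemmas 2 and 4, the $\mathbb P\otimes dx\,dt$ measure of $\{J_N>\delta\}$ tends to zero. The $L^2$ bound then gives $\limsup_{\varepsilon\to0}\mathbb E\iint J_N\le\delta T$.

Let $v$ be continuous and piecewise linear in time, with values in $C_c^\infty(\mathbb T\setminus S)$. Averaging over translations gives

$$\int r_-L_\varepsilon(u-v)\,dx\le C_v\Big(\int J_N\,dx+N\varepsilon\|r\|_2\Big).$$

Since $\delta$ was arbitrary,

$$\mathbb E\int_0^T\Big(\int r_-L_\varepsilon(u-v)\,dx\Big)_+dt\longrightarrow0.\tag{17}$$

**Step 3: Comparison with the limit.** Such functions $v$ approximate $\bar u$ in $L^2(0,T;V_1)\cap W^{1,2}(0,T;L^2)$. Put $\varrho=H_+(\nabla v)$. Given $\delta\in(0,1)$, choose $v$ within $\delta$ of $\bar u$ in this norm. We may also require that $\varrho$ and $\varrho DH(\nabla v)$ be within $\delta$ of their counterparts for $\bar u$ in $L^2(\mathbb T\times[0,T])$.

Test (3) and (1) with $w=u-v$, and subtract:

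$$\tfrac12\tfrac d{dt}\|w\|_2^2\le-\int r\,L_\varepsilon w+\int\varrho\,DH(\nabla v)\cdot\nabla w+C\|w\|_2^2+e(t).$$

Here $e\ge0$ collects the approximation errors and the noise. By Lemma 1, $\mathbb E\int_0^Te\le C(\delta+\sigma_\varepsilon^2)$, with $C$ independent of $v$.

Convexity of $H$ gives

$$L_\varepsilon w\ge r-\varrho+\varepsilon\Delta v,\qquad\varrho\,DH(\nabla v)\cdot\nabla w\le\varrho(r_+-\varrho)+\varepsilon\varrho\,\Delta u.$$

Multiply the first inequality by $r_+$. Integrate $\varepsilon\varrho\Delta u$ by parts, using that $\varrho$ is Lipschitz in $x$. We obtain

$$\tfrac12\tfrac d{dt}\|w\|_2^2+\|r_+-\varrho\|_2^2\le\int r_-L_\varepsilon w+C\|w\|_2^2+e+C_v\varepsilon\big(\|r\|_2+\|\nabla u\|_2\big).$$

Apply Gronwall's inequality to each realization, take expectations, and use (17). The upper limit of the quantity in Theorem 1 is at most $C\delta$. Let $\delta\to0$. ∎

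### A.8 Proof of Proposition 1

Let $H$ now denote the shifted Hamiltonian. If $a+2\pi\delta\le1$, then $H_+(\nabla u_0)=0$, so $u_0$ is an equilibrium of (1).

Put $W(q)=\frac12H(qe_1)^2$. For $a$ close to $1$, we have $W''\ge c>0$ on some interval $[-q_0,q_0]$. By uniqueness and parabolic regularity, the noiseless solution $u$ is a smooth function of $x_1$ and $t$. It has mean zero and solves

$$u_t=(W'(u'))'-\varepsilon^2u''''.$$

As long as $|u'|\le q_0$, differentiating the equation in time shows that $\|u_t\|_2$ is nonincreasing. Thus $\|u_t\|_2\le C\delta$. Multiplying the equation by $u''$ gives $c\|u''\|_2\le\|u_t\|_2$. Hence $\|u'\|_\infty\le C\delta<q_0$ for small $\delta$, and the bound persists for all time. Multiplying by $u$ and using Poincaré's inequality gives the decay. ∎

### A.9 Proof of Theorem 2

Write $A(p)=H_+(p)DH(p)=k(|p|)p/|p|$. The function $k$ is Lipschitz and nondecreasing, vanishes on $[0,1]$, and satisfies $k(s)\ge(s-1)/2$. Also $|\Psi'|\le\beta$, and $s\Psi'(s)<0$ for $s\ne0$. Since $A$ is monotone and vanishes on the unit ball, every 1-Lipschitz $\phi$ satisfies

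$$A(\nabla w)\cdot\nabla(\phi-w)_+\le0\qquad\text{for }w\in V_1.\tag{18}$$

**(a) Convergence.** By the energy identity, each orbit is bounded in $V_1$ and has $\int_0^\infty\|\bar u_t\|_2^2<\infty$. It is therefore precompact in $L^2$. By (4), all its limit points are equilibria.

**(a) Upper bound.** Let $w$ be an equilibrium. It is the unique minimizer over $z\in V_1$ of the strictly convex functional

$$\int\tfrac12H_+(\nabla z)^2+\Psi'(w)z+\beta\sqrt{1+(z-w)^2}.$$

Mollify the odd extension of $k$ with an even kernel at scale $\delta$, add $\delta s$, and call the result $k_\delta$. The field $A_\delta(p)=k_\delta(|p|)p/|p|$ is smooth and uniformly elliptic. Its potential differs from $\frac12H_+^2$ by at most $C\delta(1+|p|^2)$. The corresponding minimizers $z$ therefore converge weakly to $w$ as $\delta\to0$. Off $S$ they solve

$$-\nabla\cdot A_\delta(\nabla z)=F,\qquad|F|\le2\beta.$$

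We bound the Lipschitz constant of any such solution in $V_1$. By approximating $F$ with smooth functions, we may assume $z\in C(\mathbb T)\cap C^2(\mathbb T\setminus S)$.

Choose $\rho_0$ so that balls of radius $\rho_0$ touch each point of $S$ from both sides. Put $\kappa=1+(d-1)/\rho_0$. Define an increasing concave function $\omega$ on $[0,1]$ by

$$\omega(0)=0,\qquad k_\delta(\omega'(s))=3\beta e^{\kappa(1-s)}.$$

We lift all functions to $\mathbb R^d$, noting that $\operatorname{diam}\mathbb T<1$.

First, $|z|\le\omega(\operatorname{dist}(\cdot,S))$. Otherwise, after changing the sign of $z$ if necessary, $z-\omega(\operatorname{dist}(\cdot,S))$ has a positive maximum at some $x\notin S$. Take a point of $S$ nearest to $x$, and let $x_0$ be the center of the ball touching it from the other side. Then $z-\omega(|\cdot-x_0|-\rho_0)$ has a local maximum at $x$. This gives the contradiction

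$$F(x)\ge\Big(\kappa-\frac{d-1}{|x-x_0|}\Big)k_\delta(\omega')\ge3\beta.$$

Next we use the two-point maximum principle, as in Ishii & Lions (1990). Suppose $z(x)-z(y)-2\omega(|x-y|/2)$ has a positive maximum over $|x-y|\le2$. By periodicity, $|x-y|<1$ there. Neither point lies on $S$, by the previous bound and $\omega(s)\le2\omega(s/2)$.

Put $e=(x-y)/|x-y|$. Both gradients equal $\omega'e$. Moving the points together gives $z_{\xi\xi}(x)\le z_{\xi\xi}(y)$ for $\xi\perp e$. Moving them apart gives $z_{ee}(x)-z_{ee}(y)\le2\omega''$. Hence

$$F(y)-F(x)\le2k_\delta'(\omega')\,\omega''=-2\kappa\,k_\delta(\omega')\le-6\beta,$$

which contradicts $|F|\le2\beta$.

So $z$ is $\omega'(0)$-Lipschitz. Letting $\delta\to0$ shows that $w$ is $(1+C_S\beta)$-Lipschitz, with $C_S=6e^\kappa$. This gives the upper bound.

**(a) Lower bound.** Suppose $w(x)>0$, and let $\rho=\operatorname{dist}(x,\mathcal Z)$. Then $w>0$, and so $-\Psi'(w)>0$, on $B_\rho(x)$. Put $\phi=\rho-\operatorname{dist}(\cdot,x)$, and test the equilibrium equation with $(\phi-w)_+\mathbf 1_{B_\rho(x)}\in V_1$. By (18),

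$$\int_{B_\rho(x)}-\Psi'(w)\,(\phi-w)_+\le0.$$

Thus $w(x)\ge\rho$. The case $w(x)<0$ is symmetric.

**(b)** Let $x\in\Omega'=\mathbb T\setminus\bar\Omega$. For small $\rho>0$, the cone $\phi=(\rho-\operatorname{dist}(\cdot,x))_+$ is supported in $\Omega'$ and lies below $u_0$ there. Test (1) with $\varphi=(\phi-\bar u)_+\mathbf 1_{\Omega'}$. By (18) and $\Psi'(\phi)\le0$,

$$\tfrac12\tfrac d{dt}\|\varphi\|_2^2\le\int\big(\Psi'(\bar u)-\Psi'(\phi)\big)\varphi\le C\|\varphi\|_2^2.$$

So $\bar u(t)\ge\phi$ in $\Omega'$ for all $t$. Every limit point $w$ of the orbit is therefore positive in $\Omega'$, and by symmetry negative in $\Omega$. Hence $\mathcal Z=S$, and (a) gives $|w-u_S|\le C_S\beta$. Theorem 1 completes the proof.

**(c)** A local minimizer is a stationary solution of (3) with $f=0$. Lemma 1 and Poincaré's inequality give precompactness. For fixed $h$ and small $\varepsilon$, the second variation gives $Q_U(h)\ge-C\varepsilon^2\|h\|_2^2$ at every calm point. So the conclusion of Lemma 4 holds without noise.

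The lower bound on the noise was used nowhere else. The proof of Theorem 1 therefore applies along any $L^2$-convergent subsequence. It shows that the solution of (1) starting from the limit is constant in time. ∎
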